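# Vector-Valued Splines for Arbitrary Matrix Differential Operators: A Sharp Representer Theorem and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a vector-valued signal $f$ from $M$ linear measurements, with the total variation of $Lf$ as regularizer. Guillemet and Unser proved that, if $L$ is a square invertible matrix of differential operators, the extreme solutions are splines with at most $M-N$ knots, where $N$ accounts for the null space. We remove the invertibility assumption and determine what happens for every matrix $L$, of any size and rank, and every inner total-variation norm. There are exactly three cases: the worst-case number of knots is $M-N$, or it is $2(M-N)$, or no class of splines of bounded order and bounded number of knots solves even the problems with one measurement. An explicit condition on the symbol of $L$ and on the norm decides between them. The same condition characterizes the operators that admit a representer theorem for strictly monotone outer norms.

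**Keywords:** vector splines, total-variation norm, representer theorems, overdetermined systems

**MSC Classification:** 41A15, 46A55, 47A52, 93B28

## 1 Introduction

Suppose that a signal $f:\mathbb R\to\mathbb R^D$ is known only through a noisy version $y\in\mathbb R^M$ of the linear measurements $Vf$. One way to select a reconstruction is to minimize

$$\mathcal J(f)=E(y,Vf)+\lambda\|Lf\|,\qquad\lambda>0.\tag{1}$$

Here $E$ is a convex data term, $L$ is a matrix of constant-coefficient ordinary differential operators (MDO), and $\|\cdot\|$ is a total-variation norm on vector measures. A representer theorem states that (1) is solved by splines whose complexity is bounded in terms of $M$.

### 1.1 The Invertible Case

Guillemet and Unser [9, Theorem 4] proved such a theorem for square $L$ with $\det L\neq0$. They assume that $V$ is weak\*-continuous, surjective, and injective on the null space of $L$, which has finite dimension $N$. The solution set is then the closed convex hull of splines with at most $M-N$ knots. They also treat the product of a constant matrix with an invertible MDO, on a restricted search space, and leave general non-invertible operators aside.

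### 1.2 Beyond Invertibility

Non-invertible operators appear whenever there are more penalties than unknowns. The regularizers

$$\|f'\|+\|f\|,\qquad\|f''\|+\|f\|,\qquad\|f_1'\|+\|f_2'\|+\|f_1-f_2\|$$

are of this kind. The components of $Lf$ then satisfy differential relations, so their Dirac masses cannot be placed independently. We shall see that the first and third regularizers have a representer theorem, while the second has none.

### 1.3 Contributions

- **A Representer Theorem Without Invertibility.** We introduce *flat* operators, which include all invertible ones, and the larger class of *tame* operators. For inner norms, Theorem 2 gives the bounds $M-N$ and $2(M-N)$, respectively, and shows that they are attained. The null space may be infinite-dimensional, and $V$ need not be surjective or injective on it.
- **The Converse.** The tame class cannot be enlarged. For every inner norm and every other operator, the theorem fails already for one measurement and a quadratic data term. Most of the proof is devoted to this statement.
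- **Outer Norms.** Theorem 3 gives the corresponding characterization for strictly monotone outer norms.

### 1.4 Related Work

- **Splines and Total Variation.** The scalar theory is due to Fisher and Jerome [5] and to Unser, Fageot, and Ward [16]. Extreme points in one dimension are known for the vectorial total variation [4] and the total generalized variation [10]. Flinth and Weiss [7] allow non-surjective operators into scalar measures, with atoms defined through a pseudoinverse.
- **Abstract Representer Theorems.** The results of [2, 3, 15] express solutions through extreme points of the regularization ball. We use [2] for this step. Our task is to decide when those extreme points are splines.
- **Borrowed Tools.** The truncation argument for tame operators adapts the classical coarea argument [6, 3], which readily handles $\|f'\|+\|f\|$. The converse uses minimal polynomial bases [8], Choquet's theorem [12], and the semi-$L$-summands of Lima [11].

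### 1.5 Notations

The derivative is $\partial$. An MDO is $L=L(\partial)$ with $L(s)\in\mathbb R[s]^{P\times D}$, and we assume $L\ne0$. The spaces of test functions, distributions, continuous functions vanishing at infinity, and finite measures are $\mathcal D$, $\mathcal D'$, $\mathcal C_0$, and $\mathcal M$. Functions of locally bounded variation are taken right-continuous.

## 2 Vector-Valued Measures

We use the two families of norms of [9] on $\mathcal M(\mathbb R,\mathbb R^P)$. Both are weak\* lower semicontinuous.

### 2.1 Outer Norms

Let $\rho$ be a monotone norm on $\mathbb R^P$, that is, a norm that is nondecreasing in the absolute value of each coordinate. The outer norm of $m$ is $\rho(\|m_1\|_{\mathcal M},\dots,\|m_P\|_{\mathcal M})$. It is *strictly monotone* if $\rho$ is strictly increasing in each of these absolute values. This holds for $\ell_p$ with $1\le p<\infty$.

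### 2.2 Inner Norms

Let $|\cdot|$ be any norm on $\mathbb R^P$, and let $|m|$ be the variation measure of $m$ for this norm. The inner norm of $m$ is $|m|(\mathbb R)$. The inner and outer norms built on $\ell_1$ coincide.

## 3 The Search Space of an Arbitrary MDO

### 3.1 Splines, Range, and Measurements

**Definition 1.** A vector-valued distribution $g$ is a *spline with at most $K$ knots* if $p(\partial)g$ is supported on at most $K$ points for some nonzero scalar polynomial $p$. We write $g\in\Sigma_K$ if, in addition, $p$ can be chosen of degree at most $K$.

Between its knots, a spline is an exponential polynomial. The $L$-splines of [9] satisfy the definition with $p=\det L$.

Let $\mathcal N_L$ and $\mathcal R_L$ be the null space and range of $L$ on $\mathcal D'(\mathbb R,\mathbb R^D)$. Let $\mathcal W_L\subset\mathbb R(s)^P$ be the column space of $L(s)$, and let $r$ be its dimension. We set

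$$\mathcal M_L=\{f\in\mathcal D':Lf\in\mathcal M\},\qquad\mathcal X_L=\mathcal R_L\cap\mathcal M.$$

A functional on $\mathcal M_L$ is *admissible* if it has the form

$$\nu(f)=\langle Lf,\eta\rangle+\langle f,\phi\rangle,\qquad\eta\in\mathcal C_0(\mathbb R,\mathbb R^P),\quad\phi\in\mathcal D(\mathbb R,\mathbb R^D).$$

For invertible $L$, these are the weak\*-continuous functionals of [9, Theorem 3]. All proofs are given in the Appendix.

**Proposition 1.**

1. The spaces $\mathcal W_L$ and $\mathcal R_L$ determine each other, and $\mathcal X_L$ is weak\*-closed.
2. An admissible functional that vanishes on $\mathcal N_L$ can be written with $\phi=0$.
3. If $Lf$ is a spline, then $f$ is the sum of an element of $\mathcal N_L$ and a spline with no other knots. If $r=D$, then $f$ itself is such a spline.

### 3.2 Flat, Tame, and Wild Operators

**Definition 2.** The operator $L$ is *tame* for the norm $|\cdot|$ if there are a subspace $\mathcal U\subset\mathbb R^P$, an integer $n\ge0$, and, for $1\le i\le n$, real numbers $a_i$, nonzero linear forms $\ell_i$ on $\mathcal U$, and vectors $v_i\in\mathbb R^P$, with the following properties.

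- **(T1)** The space $\mathcal W_L$ is spanned by the vectors $u+\sum_i\frac{\ell_i(u)}{s-a_i}v_i$ with $u\in\mathcal U$.
- **(T2)** For all $u\in\mathcal U$ and $h\in\mathbb R^n$, one has $|u+\sum_ih_iv_i|=|u|+\sum_i|h_i|$.
- **(T3)** At each extreme point of the unit ball of $\mathcal U$, at most one form $\ell_i$ is nonzero.

The operator is *flat* if this holds with $n=0$, and *wild* if it is not tame.

Flatness does not depend on the norm. It says that $\mathcal W_L$ has a basis of constant vectors. For $L(s)=\sum_{j=0}^kL_js^j$, this amounts to

$$r=\operatorname{rank}[L_0\ L_1\ \cdots\ L_k].\tag{2}$$

Every operator of full row rank is therefore flat.

**Proposition 2.** Under (T2) and (T3), the forms $\ell_i$ are linearly independent, and (T1) is equivalent to

$$\mathcal R_L=\Big\{u+\sum_ih_iv_i:\ u\in\mathcal D'(\mathbb R,\mathcal U),\ (\partial-a_i)h_i=\ell_i(u)\text{ for all }i\Big\}.\tag{3}$$

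For tame $L$, the space $\mathcal U$ is the set of values $m(\{t\})$ with $m\in\mathcal X_L$. The remaining data are unique up to order and signs.

### 3.3 Extreme Points of the Regularization Ball

**Theorem 1.** Let $\mathcal B$ be the unit ball of $\mathcal X_L$ for an inner norm.

1. If $L$ is tame, every extreme point of $\mathcal B$ has one of the forms
$$e\,\delta_\tau\qquad\text{or}\qquad u+c\,\mathrm e^{a_it}\,\mathbb 1_I(t)\,v_i.\tag{4}$$
Here $e\in\mathcal U$, $I$ is an interval, and $u$ is a $\mathcal U$-valued measure carried by the finite endpoints of $I$. If $L$ is flat, only the first form occurs, and $e$ is extreme in the unit ball of $\mathcal U$.
2. Conversely, suppose that there is an integer $K$ such that each extreme point of $\mathcal B$ is a continuous function outside some set of at most $K$ points. Then $L$ is tame.

## 4 Resolution of the Inverse Problem

### 4.1 The Optimization Problem and Its Assumptions

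Let $\mathcal V$ be the set of minimizers of (1) over $\mathcal M_L$.

- **Assumption 1.** The $M$ components of $V$ are admissible.
- **Assumption 2.** The function $E(y,\cdot):\mathbb R^M\to[0,\infty]$ is convex, lower semicontinuous, coercive, and finite somewhere on the range of $V$.

We put $N=\dim V(\mathcal N_L)$. We identify signals that have the same pair $(Lf,Vf)$ and use the weak\* topology of these pairs in $\mathcal M\times\mathbb R^M$. Under the assumptions of [9], no two signals are identified and $N=\dim\mathcal N_L$. The topology is then that of [9], by Item 2 of Proposition 1.

### 4.2 Representer Theorem for Inner and Outer Norms

#### 4.2.1 Main Result

**Theorem 2.** Let $L$ be any nonzero MDO, let $\|\cdot\|$ be any inner norm, and let Assumptions 1 and 2 hold. Then $\mathcal V$ is nonempty, weak\*-compact, and equal to the closed convex hull of its extreme points. Moreover, exactly one of the following cases occurs.

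1. **$L$ is flat.** Every extreme point $f$ of $\mathcal V$ satisfies $Lf=\sum_{k=1}^{M-N}\alpha_ke_k\delta_{t_k}$, where $\alpha_k\geq0$ and $e_k$ is extreme in the unit ball of $\mathcal U$.
2. **$L$ is tame and not flat.** For every extreme point $f$ of $\mathcal V$, the measure $Lf$ is a linear combination of at most $M-N$ measures of the form (4). It is a spline with at most $2(M-N)$ knots, for $p=\prod_i(s-a_i)$.
3. **$L$ is wild.** For every $K$, there are $y\in\mathbb R$ and a real-analytic $\eta\in\mathcal C_0$ such that all minimizers of
$$\tfrac12\big(y-\langle Lf,\eta\rangle\big)^2+\lambda\|Lf\|\tag{5}$$
have the same image $Lf$, and neither $f$ nor $Lf$ belongs to $\Sigma_K$.

The bounds in Cases 1 and 2 are attained for each operator and norm. Whenever $M>N\geq 0$ and $N\le\dim\mathcal N_L$, there is a problem with quadratic $E$ for which every solution $f$ has at least $M-N$, respectively $2(M-N)$, atoms in $Lf$.

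By Proposition 1, the knot bounds pass from $Lf$ to $f$, up to an element of $\mathcal N_L$. For invertible $L$, Case 1 is the inner-norm statement of [9, Theorem 4].

**Theorem 3.** Let $\|\cdot\|$ be an outer norm, and let Assumptions 1 and 2 hold. Then $\mathcal V$ is nonempty, weak\*-compact, and equal to the closed convex hull of its extreme points. For each extreme point $f$, the measure $Lf$ is a combination of at most $M-N$ extreme points of the unit ball of $\mathcal X_L$.

1. If $L$ is tame for the $\ell_1$ norm, then $Lf$ is a spline with at most $2P(M-N)$ knots, for $p=\prod_i(s-a_i)$. If $L$ is flat, $P(M-N)$ knots suffice.
2. If $L$ is wild for the $\ell_1$ norm and the outer norm is strictly monotone, the conclusion of Case 3 of Theorem 2 holds.

Knots are counted here as points of $\mathbb R$, so that one vector knot of [9] accounts for up to $P$ of them. We do not claim that the bounds of Theorem 3 are optimal.

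#### 4.2.2 The Role of the Norm

If $n\ge1$, Condition (T2) produces a plane on which the norm is an $\ell_1$ norm. A strictly convex or smooth norm has no such plane, which gives the following result.

**Corollary 1.** For an inner norm built on a strictly convex or smooth norm, such as the Euclidean one, $L$ is flat if (2) holds and wild otherwise.

Strict monotonicity cannot be dropped from Theorem 3. Take $L=(\partial-1,\partial/2)^{\top}$, which is wild for $\ell_1$ by Section 5.1, and the outer $\ell_\infty$ norm. For $m=Lf\in\mathcal X_L$, the signal $f=2m_2-m_1$ is a finite measure. Hence $f=-(\mathrm e^t\mathbb 1_{t<0})*m_1$, which gives $\|f\|_{\mathcal M}\le\|m_1\|_{\mathcal M}$ and $\|m_2\|_{\mathcal M}\le\|m_1\|_{\mathcal M}$. Thus $m\mapsto m_1$ is an isometry onto $\mathcal M(\mathbb R)$, and the extreme points of the ball have one knot.

## 5 Examples

### 5.1 Several Penalties on a Scalar Signal

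Let $D=1$. A tame operator then has $\dim\mathcal U=1$, and so $n\le1$. Hence $L$ is tame exactly when

$$L(s)=g(s)\big((s-a)u+v\big),\qquad|\alpha u+\beta v|=|\alpha||u|+|\beta||v|\quad\text{for all }\alpha,\beta\in\mathbb R,$$

for a scalar polynomial $g$, a real number $a$, and constant vectors $u,v$, one of which may vanish. For the $\ell_1$ norm, the second condition says that $u$ and $v$ have disjoint supports.

In particular, $\|\partial^jf\|_{\mathcal M}+\|\partial^kf\|_{\mathcal M}$ is tame if and only if $|j-k|\le1$. The answer can depend on the norm: $(\partial+1,\partial-1)^\top$ is tame for $\ell_\infty$ and wild for $\ell_1$.

### 5.2 Coupled Channels

The regularizer $\|f_1'\|+\|f_2'\|+\|f_1-f_2\|$ is tame. The data are $\mathcal U=\mathbb R^2\times\{0\}$, $a_1=0$, $v_1=(0,0,1)$, and the form $u_1-u_2$.

Adding a third channel, with the terms $\|f_3'\|+\|f_2-f_3\|$, makes it wild. Indeed, the only candidate forms are $\pm(u_1-u_2)$ and $\pm(u_2-u_3)$, and both are nonzero at the extreme point $(0,1,0)$.

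### 5.3 First-Order Systems

Let $A\in\mathbb R^{D\times D}$. The operator $\partial-A$ is invertible, hence flat. If the state is penalized as well, then $Lf=((\partial-A)f,f)$. We use the $\ell_1$ norm.

Tameness forces $\mathcal U=\mathbb R^D\times\{0\}$ by Proposition 2. By (T2), the $h_i$ must then be the coordinates of $f$, up to order and signs. Relation (3) holds only if $A$ is diagonal, and in that case (T3) holds too. The worst-case number of knots is thus $2M$ for diagonal $A$, and the operator is wild for every other $A$.

## 6 Conclusion

For inner norms, tameness is the exact condition under which (1) is always solved by splines of bounded complexity, and the worst-case number of knots is then $M-N$ or $2(M-N)$. Tameness for $\ell_1$ is the exact condition for strictly monotone outer norms. For the remaining outer norms it is sufficient but not always necessary, and we do not give a characterization.

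## Appendix

### A.1 Proofs of Section 3.1

**Proof of Proposition 1.** Write the Smith form $L=T_1\Delta T_2$ [14]. The matrices $T_1,T_2$ have polynomial inverses, and the only nonzero entries of $\Delta$ are the diagonal entries $d_1,\dots,d_r$. Each $d_k(\partial)$ maps $\mathcal D'(\mathbb R)$ onto itself.

**Item 1.** A distribution lies in $\mathcal R_L$ exactly when the last $P-r$ rows of $T_1^{-1}$ annihilate it. This is a weak\*-closed condition on measures. A polynomial row $R$ annihilates $\mathcal R_L$ exactly when $RL=0$, that is, when it annihilates $\mathcal W_L$. Both spaces are the common zero sets of these rows, so they determine each other.

**Item 2.** The test function $\tilde\phi=(T_2^{-1})^*\phi$ annihilates the null space of $\Delta$. Thus $\tilde\phi_k=0$ for $k>r$, and $\tilde\phi_k$ annihilates $\ker d_k(\partial)$ for $k\le r$.

For $k\le r$, let $\psi_k$ be the solution of $d_k(-\partial)\psi_k=\tilde\phi_k$ that vanishes near $-\infty$. For large $t$, the value $\psi_k(t)$ is the pairing of $\tilde\phi_k$ with an element of $\ker d_k(\partial)$, so it is zero. Hence $\psi_k$ is a test function. With $\psi_k=0$ for $k>r$, we obtain $\langle f,\phi\rangle=\langle Lf,(T_1^{-1})^*\psi\rangle$.

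**Item 3.** Set the last $D-r$ components of $T_2f$ to zero. This changes $f$ by an element of $\mathcal N_L$. If $p(\partial)$ annihilates $Lf$ off the knots, then $(pd_1\cdots d_r)(\partial)$ annihilates the new signal there. ∎

### A.2 Proofs of Section 3.2

**Proof of Proposition 2.** The extreme points of the unit ball of $\mathcal U$ span $\mathcal U$. By (T3), there are therefore $u_i\in\mathcal U$ with $\ell_k(u_i)=\delta_{ki}$, so the forms are independent.

Let $L'$ have as columns a basis of $\bigcap_i\ker\ell_i$ and the vectors $(s-a_i)u_i+v_i$. Then $\mathcal R_{L'}$ is the right-hand side of (3), and $\mathcal W_{L'}$ is the space in (T1). Proposition 1 gives the equivalence.

If $m\in\mathcal X_L$, the $h_i$ in (3) have locally bounded variation, so the atoms of $m$ lie in $\mathcal U$. Applying $L'$ to Dirac masses and indicators of intervals produces every vector of $\mathcal U$ as an atom.

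The space $\mathcal U\oplus\operatorname{span}(v_i)$ is the smallest one in which all elements of $\mathcal R_L$ take their values. Within it, (T2) identifies $\operatorname{span}(v_i)$ as the set of vectors of least norm in their class modulo $\mathcal U$. The $\pm v_i$ are the extreme points of the unit ball of this span. Finally, (3) determines $a_i$ and $\ell_i$. ∎

### A.3 Proofs of Section 3.3

In a normed space, call $g$ a *part* of $m$ if $\|g\|+\|m-g\|=\|m\|$. The parts of $m$ form a convex set, and a part of a part is a part. Call $m\ne0$ *rigid* if all its parts are multiples of $m$. This means that $m/\|m\|$ is an extreme point of the unit ball. For an inner norm, $g$ is a part of $m$ exactly when $|g|+|m-g|=|m|$ as measures.

**Lemma 1.** If the parts of $m\neq0$ span a space of finite dimension $k$, then $m$ is a sum of at most $k$ rigid elements whose norms add up to $\|m\|$.

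**Proof.** The point $m/\|m\|$ lies on the boundary of the unit ball of that space. By the Minkowski–Carathéodory theorem, it is a convex combination of at most $k$ extreme points of this ball. The resulting summands of $m$ are parts of $m$. Their own parts lie in the same space, so the summands are rigid. ∎

**Proof of Theorem 1, Item 1.** Let $m=u+\sum_ih_iv_i$ be an extreme point. By (T2), $\|m\|=\|u\|+\sum_i\|h_i\|_{L^1}$.

Suppose that $n\ge1$, and put $\mathcal U_i=\bigcap_{k\ne i}\ker\ell_k$. By (T3), every vector of $\mathcal U$ is a sum of vectors of the $\mathcal U_i$ with additive norms. The sets of such decompositions are compact and have a closed graph, so they admit a Borel selection. Applying it to the density of $u$ gives $u=\sum_iu^{(i)}$, where $u^{(i)}$ is $\mathcal U_i$-valued and the norms add. Each $u^{(i)}+h_iv_i$ lies in $\mathcal X_L$ and is a part of $m$. By rigidity, $m=u+hv_i$ for one index $i$, with $u$ valued in $\mathcal U_i$.

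If $h=0$, or if $n=0$, the restriction of $u$ to any Borel set is a part of $m$. Then $m=e\delta_\tau$. In the flat case, $e$ must be extreme in the unit ball of $\mathcal U$.

Otherwise, put $g=\mathrm e^{-a_it}h$, so that $\partial g=\mathrm e^{-a_it}\ell_i(u)$. Consider any splitting $g=g_1+g_2$ with $|g|=|g_1|+|g_2|$ and $|\partial g|=|\partial g_1|+|\partial g_2|$. Then $\partial g_1=\theta\,\partial g$ for a Borel function $0\le\theta\le1$. The measure

$$\theta u+\mathrm e^{a_it}g_1v_i\tag{6}$$

is a part of $m$ in $\mathcal X_L$, and so it is a multiple of $m$.

After a change of sign, we may assume that $g^+\ne0$. By the coarea formula, $g_1=(g-c)^+$ gives such a splitting for each $c\ge0$. All these truncations are thus multiples of $g$, so $g$ is a multiple of an indicator function. As $g$ has locally bounded variation, the underlying set is a locally finite union of separated intervals. Restricting $g$ to one of them shows that there is a single interval $I$. Finally, (6) with $g_1=g$ and $\theta$ the indicator of the endpoints of $I$ shows that $u$ is carried by these endpoints. ∎

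The converse needs a state-space description of $\mathcal R_L$.

**Lemma 2.** There are subspaces $\mathcal U,\mathcal S\subset\mathbb R^P$ with $\mathcal U\cap\mathcal S=\{0\}$, an integer $n\geq0$, and linear maps $A:\mathbb R^n\to\mathbb R^n$, $B:\mathcal U\to\mathbb R^n$, and $C:\mathbb R^n\to\mathcal S$, such that

$$\mathcal R_L=\{m=Cx+u:\ u\in\mathcal D'(\mathbb R,\mathcal U),\ \partial x=Ax+Bu\}.\tag{7}$$

The map $C$ is onto, and the pair $(A,B)$ is controllable. The state $x$ is obtained from $m$ by an MDO, so it vanishes on every open set on which $m$ does. For $m\in\mathcal X_L$, the state has locally bounded variation and $\sup_t|x(t)|\le\mathrm{const}\,\|m\|$.

**Proof.** By [8], the space $\mathcal W_L$ has a polynomial basis $H(s)$ whose $r\times r$ minors are coprime and whose matrix $H_\infty$ of leading column coefficients has rank $r$. Coprimeness gives $H$ a polynomial left inverse. By Proposition 1, the elements of $\mathcal R_L$ are the distributions $m=H(\partial)z$, and $z$ is obtained from $m$ by an MDO.

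Let $n_k$ be the column degrees. Put $x=(\partial^jz_k)_{0\le j<n_k}$ and $\omega=(\partial^{n_k}z_k)_k$. Then $m=C_0x+H_\infty\omega$ for a constant matrix $C_0$, and $x$ is the state of a controllable family of integrator chains with input $\omega$.

Let $\Pi$ be the orthogonal projector onto $\mathcal U=\operatorname{ran}H_\infty$. Set $C=(\mathrm{Id}-\Pi)C_0$, $\mathcal S=\operatorname{ran}C$, and $u=\Pi C_0x+H_\infty\omega$. This invertible feedback transformation gives (7) and preserves controllability.

If $C\mathrm e^{tA}\xi=0$ on $(0,1)$, the trajectory with $x=\mathrm e^{tA}\xi$ and $u=0$ has $m=0$ there, so $\xi=0$. Thus $\int_0^1|C\mathrm e^{tA}\xi|\,dt$ is a norm in $\xi$. For $0<t<1$, variation of constants gives $Cx(\tau+t)=C\mathrm e^{tA}x(\tau)+O(\|u\|)$. Since $u$ and $Cx$ are fixed projections of $m$, the bound follows. ∎

Controllability means that any state can be steered to any other by a smooth input on any interval. Equivalently, no proper $A$-invariant subspace contains $B\mathcal U$.

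**Proof of Theorem 1, Item 2.** We use the notation of Lemma 2. If $n=0$, then $L$ is flat, so we assume that $n\ge1$.

Choquet's theorem [12] states that each point of a metrizable compact convex set is the barycenter of a probability measure carried by the extreme points. For $m\in\mathcal X_L$, it gives a positive measure $\mu$ of mass $\|m\|$ on the extreme points $g$ of $\mathcal B$ such that, for every Borel set $O\subset\mathbb R$,

$$m(O)=\int g(O)\,d\mu(g),\qquad|m|(O)=\int|g|(O)\,d\mu(g).\tag{8}$$

The integrands are measurable by a monotone class argument. The two sides of the first identity are measures that agree on $\mathcal C_0$. In the second, the triangle inequality gives "$\le$", and the total masses agree.

**Step 1: Splitting of the norm.** For a linear form $\zeta$ on $\mathcal U$ with $\|\zeta\|<1$, and for $c\in\mathcal S$, set

$$q_\zeta(c)=\min_{u\in\mathcal U}\big(|c+u|-\zeta(u)\big).$$

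The set $G_\zeta(c)$ of minimizers is nonempty, compact, and convex. Its elements satisfy $|u|\le2|c|/(1-\|\zeta\|)$. The function $q_\zeta$ is sublinear, hence continuous, and $G_\zeta$ has a closed graph.

Fix two such forms $\zeta_1,\zeta_2$, with midpoint $\bar\zeta$, and put

$$d=q_{\bar\zeta}-\tfrac12(q_{\zeta_1}+q_{\zeta_2})\ge0.$$

Note that $d(c)=0$ whenever $G_{\zeta_1}(c)$ and $G_{\zeta_2}(c)$ intersect. We claim that $d$ vanishes identically. Since $C$ is onto, we may suppose for a contradiction that $d(C\xi_0)>0$.

Divide $[0,\varepsilon]$ by $k$ interior points $t_1<\dots<t_k$. Starting from $x(0)=\xi_0$, solve

$$\dot x=Ax+Bu,\qquad u(t)\in G_\zeta(Cx(t)),$$

with $\zeta$ alternately equal to $\zeta_1$ and $\zeta_2$ on the subintervals. A solution exists because the differential inclusion is upper semicontinuous, has nonempty compact convex values, and grows linearly [1, Chapter 2]. A measurable $u$ is then given by Filippov's selection lemma.

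The growth bound does not depend on $k$. We can therefore fix $\varepsilon$, independently of $k$, so that $d(Cx)\ge d(C\xi_0)/2$ on $[0,\varepsilon]$. Steer the state from $0$ on $[-1,0]$, and back to $0$ on $[\varepsilon,\varepsilon+1]$. This gives $m\in\mathcal X_L$ with $\|m\|$ bounded independently of $k$.

Apply (8) to $m$. Write $c=Cx$, and let $g=c_g+u_g$ be the decomposition (7) of an extreme point. The functions $c_g$ are uniformly bounded by Lemma 2. Hence (8) and right-continuity give $c(t)=\int c_g(t)\,d\mu$ for every $t$. On an open subinterval $O$ with parameter $\zeta$, we obtain

$$\begin{aligned}\int_Oq_\zeta(c)\,dt&=|m|(O)-\zeta(u(O))=\int\big(|g|(O)-\zeta(u_g(O))\big)\,d\mu\\&\ge\int\!\!\int_Oq_\zeta(c_g)\,dt\,d\mu\ge\int_Oq_\zeta(c)\,dt.\end{aligned}$$

The first inequality uses that the singular part of $g$ is $\mathcal U$-valued. The second uses sublinearity. Both must be equalities, which has two consequences:

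- For $\mu$-almost every $g$, the measure $g$ has no singular part in $O$, and $u_g\in G_\zeta(c_g)$ almost everywhere in $O$.
- For almost every $t\in O$, one has $q_\zeta(c(t))=\int q_\zeta(c_g(t))\,d\mu$.

By (8), almost every $g$ has no atom at $t_j$, so $c_g$ is continuous there. By dominated convergence, the second consequence holds at $t_j$ for both $\zeta_1$ and $\zeta_2$. Since $q_{\bar\zeta}$ is sublinear,

$$d(c(t_j))\le\int d(c_g(t_j))\,d\mu.$$

If $g$ is a continuous function near $t_j$, the first consequence puts $u_g(t_j)$ in both $G_{\zeta_1}(c_g(t_j))$ and $G_{\zeta_2}(c_g(t_j))$. Then $d(c_g(t_j))=0$. By hypothesis, this applies to all but at most $K$ indices $j$. Summing over $j$ gives

$$\tfrac k2\,d(C\xi_0)\le\mathrm{const}\cdot K\|m\|,$$

which is false for large $k$. Hence $d=0$.

The concave function $\zeta\mapsto q_\zeta(c)$ is therefore affine. Write it as $q(c)-\zeta(\sigma(c))$, where $\sigma(c)\in\mathcal U$ and $q=q_0$ is the quotient norm on $\mathcal S$. Taking the supremum over $\zeta$ gives $|c+u|\ge q(c)+|u-\sigma(c)|$. In particular, $\sigma(c)$ is the unique minimizer of $|c+u|$. The triangle inequality then yields

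$$|c+u|=q(c)+|u-\sigma(c)|.\tag{9}$$

In the terminology of [11], $\mathcal U$ is a semi-$L$-summand of $\mathcal U\oplus\mathcal S$.

By uniqueness, $\sigma(hc)=h\sigma(c)$ for all real $h$. Applying (9) to $c+\sigma(c)+c'+\sigma(c')$ gives

$$|\sigma(c+c')-\sigma(c)-\sigma(c')|\le q(c)+q(c')-q(c+c').\tag{10}$$

The right-hand side is at most $2q(c')$, and $|\sigma(c')|\le2|c'|$. Thus $\sigma$ is Lipschitz. We do not yet know that it is linear.

**Step 2: Paths.** Define

$$Q(x)=q(Cx),\qquad\Gamma(x)=Cx+\sigma(Cx),\qquad F(x)=Ax+B\sigma(Cx).$$

With the new input $w=u-\sigma(Cx)\,dt$, Equations (7) and (9) become

$$m=w+\Gamma(x)\,dt,\qquad\partial x=F(x)+Bw,\qquad|m|=|w|+Q(x)\,dt.\tag{11}$$

The map $F$ is Lipschitz and commutes with multiplication by real scalars. A *free motion* is a solution of $\dot x=F(x)$. We record two facts.

- **(a)** A nonzero free motion never reaches $0$, and $Q$ cannot vanish along it on an interval. Indeed, $m$ would vanish on that interval, and so would $x$ by Lemma 2.
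- **(b)** If $Q(x+x')=Q(x)+Q(x')$, then $\Gamma$ and $F$ are additive on the pair $x,x'$. This follows from (10).

Let $\mathcal E$ be the set of extreme points of the unit ball of $\mathcal U$. A *train* is a finite sum $w=\sum_j\alpha_je_j\delta_{t_j}$ with $\alpha_j\in\mathbb R$, $e_j\in\mathcal E$, and $t_1<t_2<\cdots$. Let $x[w]$ and $m[w]$ be the solution of (11) that vanishes before $t_1$. A *path* is the restriction of $m[w]$ to a half-line $(-\infty,T)$ that contains all the $t_j$. By controllability, it is the restriction of an element of $\mathcal X_L$. Parts of paths are taken in the normed space of such restrictions.

*Every part $g$ of a path $m$ is a path with the same $t_j$ and $e_j$.* Indeed, $|g|\le|m|$, and the atom of $g$ at $t_j$ is a multiple of $e_j$ because $e_j$ is extreme. For almost every $t$,

$$|g(t)|+|(m-g)(t)|=Q(x(t))\le Q(x_g(t))+Q(x_{m-g}(t)),$$

where $x_g$ and $x_{m-g}$ are the states of the two parts. By (11), the input of $g$ has no absolutely continuous part.

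The linear map that sends a part to its atoms is thus injective on the convex set of parts, hence on its span. Lemma 1 shows that every nonzero path is a sum of rigid paths with additive norms.

*A rigid path has at most $K$ atoms.* Extend it to an element of $\mathcal X_L$ and apply (8). For every Borel set $\Omega$ of extreme points, $\int_\Omega g\,d\mu$ restricts to a part of the path, hence to a multiple of it. Therefore $(g(\{t_j\}))_j$ is a multiple of $(\alpha_je_j)_j$ for almost every $g$. The multiple is nonzero for some $g$, and this extreme point has at most $K$ atoms.

**Step 3: A maximal rigid path.** Fix $e\in\mathcal E$ with $Be\ne0$. Consider the rigid paths whose first atom is $e\delta_0$ and whose final state is nonzero. The train $e\delta_0$ gives one. By Step 2, we can choose one with the largest number of atoms. Let $w_0$ be its train and $(-\infty,T_0)$ its domain. On $(T_0,\infty)$, the function $\gamma=x[w_0]$ is a nonzero free motion.

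We claim the following. Let $w=\sum_{j=1}^k\alpha_je_j\delta_{t_j}$ be a train with $t_1>T_0$ and $\gamma(t_j)\notin\mathbb RBe_j$ for all $j$. Then, on $(T_0,\infty)$,

$$x[w_0+w]=\gamma+x[w],\qquad Q(\gamma+x[w])=Q(\gamma)+Q(x[w]).\tag{12}$$

We argue by induction on $k$, the case $k=0$ being trivial.

We first show that $x[w_0+w]\ne0$ after $t_k$, whatever the amplitudes. For $k=1$, this follows from $\gamma(t_1)\notin\mathbb RBe_1$. For $k\ge2$, suppose that the state vanishes. Let $x'$ be the state generated by the first $k-1$ atoms of $w$, and let $x''=x[\alpha_ke_k\delta_{t_k}]$. By induction, $\gamma+x'$ is a free motion after $t_{k-1}$. It agrees with $-x''$ at $t_k$, so $\gamma+x'+x''=0$ after $t_k$. The induction hypothesis applies to both $x'$ and $x''$ and gives

$$Q(x'')=Q(\gamma+x')=Q(\gamma)+Q(x'),\qquad Q(x')=Q(\gamma+x'')=Q(\gamma)+Q(x'').$$

Hence $Q(\gamma)=0$ after $t_k$, contrary to (a).

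Now take any $T>t_k$ and decompose the path of $w_0+w$ into rigid paths with additive norms. Since the path of $w_0$ is rigid on $(-\infty,T_0)$, each summand has a train $\theta w_0+\tilde w$, where $\tilde w$ uses the times and directions of $w$. If $\theta\ne0$, divide the summand by $\theta$. Its first atom is then $e\delta_0$, and its final state is nonzero by the preceding paragraph. Maximality forces $\tilde w=0$.

The summands with $\theta\neq0$ therefore add up to $m[w_0]$. The others add up to a part whose atoms are $w$, which is $m[w]$ by Step 2. Thus $m[w_0+w]=m[w_0]+m[w]$ with additive variations. By (11), this proves (12).

**Step 4: The motion $\gamma$ stays on a line.** Suppose that it does not, and choose a basis of $\mathcal U$ in $\mathcal E$. The line $\mathbb R\gamma(t)$ varies continuously and takes infinitely many values. There is thus an interval $(T',T)\subset(T_0,\infty)$ on which $\gamma(t)\notin\mathbb RBe'$ for every basis vector $e'$.

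By controllability, some bounded input $w$ in (11), supported in this interval, steers $0$ to $-\gamma(T)$. Its primitive is a uniform limit of the primitives of trains $w^{(j)}$ with times in $(T',T)$ and directions in the basis. By Gronwall's inequality, $x[w^{(j)}](t)\to-\gamma(t)$ for every $t\ge T$. Then (12) gives $0=2Q(\gamma(t))$ for $t\geq T$, contrary to (a).

Hence $\gamma$ stays on a line $\mathbb R\xi$, and $F(\xi)=a\xi$ for a real number $a$. By (a), we can normalize $Q(\xi)=1$. Translating and rescaling the train in (12), we obtain

$$Q(h\xi+x[w](t))=|h|+Q(x[w](t))\qquad(h,t\in\mathbb R)\tag{13}$$

for every train $w$ whose directions satisfy $\xi\notin\mathbb RBe_j$.

We next show that $Be\in\mathbb R\xi$. Write $w_0=w_1+w_2$, where $w_1$ collects the atoms with $\xi\in\mathbb RBe_j$. The state $x[w_1]$ stays in $\mathbb R\xi$, and (13) applies to $w_2$. By (b), the sum $x[w_1]+x[w_2]$ solves (11) with input $w_0$, and $m[w_0]=m[w_1]+m[w_2]$ with additive variations.

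Rigidity forces $w_1=0$ or $w_2=0$. If $w_1=0$, then (13) with $w=w_0$ and $h\xi=-\gamma(t)$ gives $0=2|h|$, which is false. So $w_2=0$, and $Be\in\mathbb R\xi$.

**Step 5: Conclusion.** The vector $e$ was arbitrary. Every nonzero line $\mathbb RBe$ with $e\in\mathcal E$ is therefore spanned by a vector $\xi$ that satisfies $Q(\xi)=1$, $F(\xi)\in\mathbb R\xi$, and (13).

Let $\xi_1,\dots,\xi_k$ be such vectors on distinct lines, with $F(\xi_i)=a_i\xi_i$. Any vector $\sum_{i\ge2}h_i\xi_i$ is a limit of states produced by atoms at nearly equal times, whose jumps are parallel to $\xi_2,\dots,\xi_k$. By (13) and induction,

$$Q\Big(\sum_ih_i\xi_i\Big)=\sum_i|h_i|.\tag{14}$$

The $\xi_i$ are thus independent, and there are finitely many lines. Take all of them. Since $\mathcal E$ spans $\mathcal U$, the $\xi_i$ span $B\mathcal U$.

By (b) and (14), the maps $F$ and $\Gamma$ are linear on $B\mathcal U$, and $F$ preserves this space. So does $A=F-B\sigma(C\,\cdot)$. Controllability gives $B\mathcal U=\mathbb R^n$.

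Finally, put $v_i=\Gamma(\xi_i)$ and define $\ell_i$ by $Bu=\sum_i\ell_i(u)\xi_i$. These forms are nonzero, and (T3) holds by construction. Equations (9) and (14) give (T2). The change of input $w=u-\sigma(Cx)$ is now linear, so it applies to distributions and turns (7) into (3). By Proposition 2, $L$ is tame. ∎

### A.4 Proofs of Section 4.2

**Proof of Theorem 2.** Steps 1 and 2 are also valid for outer norms.

**Step 1: Existence and reduction.** Let $\pi:\mathbb R^M\to\mathbb R^{M-N}$ be linear with kernel $V(\mathcal N_L)$. By Proposition 1, $\pi Vf=\Phi(Lf)$ for a weak\*-continuous linear map $\Phi$. The pairs $(Lf,Vf)$ thus form the closed subspace

$$\{(m,z)\in\mathcal X_L\times\mathbb R^M:\ \pi z=\Phi m\}.$$

On this subspace, $E(y,z)+\lambda\|m\|$ is proper, convex, and lower semicontinuous, and its sublevel sets are bounded. The Banach–Alaoglu and Krein–Milman theorems give the assertions on $\mathcal V$.

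If $(m,z)$ is extreme in $\mathcal V$, then $m$ is an extreme minimizer of $\|g\|$ over the $g\in\mathcal X_L$ with $\Phi g=\Phi m$. We use the following case of [2, Theorem 1 of the arXiv version]: a nonzero extreme minimizer $m$ of a norm under $k$ linear equality constraints is a convex combination of at most $k$ extreme points of the ball of radius $\|m\|$. Here $k=M-N$. For inner norms, Item 1 of Theorem 1 now gives Cases 1 and 2.

**Step 2: One measurement detects the extreme points.** Let $\mathcal B$ be the unit ball of $\mathcal X_L$. We show that, if the conclusion of Case 3 fails for some $K$, then all extreme points of $\mathcal B$ lie in $\Sigma_K$.

First, $\mathcal B\cap\Sigma_K$ is weak\*-closed. Let $m_j\to m$ in the metrizable set $\mathcal B$, with $m_j\in\Sigma_K$, and normalize the coefficient vectors of the associated polynomials $p_j$. Along a subsequence, $p_j\to p\neq0$ and the knots converge in $[-\infty,\infty]$. Then $p(\partial)m$ is supported on their finite limits.

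Let $\kappa(\eta)=\max_{m\in\mathcal B}\langle m,\eta\rangle$, and let $\varphi$ be a Gaussian. By Mazur's theorem [13], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. We apply this to $\psi\mapsto\kappa(\varphi*\psi)$ on $L^2(\mathbb R,\mathbb R^P)$.

Each maximizer $m$ gives the subgradient $\varphi*m$, and convolution with $\varphi$ is injective. At a point of differentiability, the real-analytic function $\eta=\varphi*\psi$ therefore has a unique maximizer $m_\eta$ in $\mathcal B$. In particular, $\kappa(\eta)>0$. These functions $\eta$ are dense in $\mathcal C_0$, so $\mathcal B$ is the closed convex hull of the $m_\eta$.

Take $y=\kappa(\eta)+\lambda/\kappa(\eta)$ in (5). With $z=\langle Lf,\eta\rangle$, the objective is at least $\frac12(y-z)^2+\lambda z/\kappa(\eta)$. This bound is smallest only at $z=\kappa(\eta)$. Hence the minimizers are exactly the $f$ with $Lf=m_\eta$.

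Since $f\in\Sigma_K$ implies $Lf\in\Sigma_K$, the failure of the conclusion of Case 3 puts every $m_\eta$ in $\Sigma_K$. By Milman's theorem [12], the extreme points of a compact convex set lie in the closure of any subset of which it is the closed convex hull. Those of $\mathcal B$ therefore lie in $\Sigma_K$.

For an inner norm, Item 2 of Theorem 1 then shows that $L$ is tame. This proves Case 3.

**Step 3: Sharpness.** Let $L$ be tame and not flat. Write $a,\ell,v,h$ for the objects of index $i=1$ in (3). Choose $M-N$ disjoint intervals $[\alpha_k,\beta_k]$ and test functions $\chi_k,\psi_k$ with values in $[-1,1]$ such that:

- the supports belonging to different indices $k$ are disjoint;
- $\chi_k(\alpha_k)=1$, $\chi_k(\beta_k)=-1$, and $|\chi_k|<1$ elsewhere;
- $\psi_k=1$ on $[\alpha_k,\beta_k]$, and $|\psi_k|<1$ elsewhere.

The functionals $\Phi_k(m)=\langle\ell(u),\chi_k\rangle/\|\ell\|+\langle h,\psi_k\rangle$, evaluated at $m=Lf$, are admissible. By (T2),

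$$\sum_k\Phi_k(m)\le\|m\|.\tag{15}$$

Choose an extreme point $e$ of the unit ball of $\mathcal U$ with $\ell(e)=\|\ell\|$. By (T3), the measures

$$\frac e{\|\ell\|}\big(\mathrm e^{a\alpha_k}\delta_{\alpha_k}-\mathrm e^{a\beta_k}\delta_{\beta_k}\big)+\mathrm e^{at}\mathbb 1_{[\alpha_k,\beta_k]}\,v$$

lie in $\mathcal X_L$. A positive combination of them gives equality in (15) and has all $\Phi_k$ equal to $1$.

Consequently, the minimizers of $\frac12\sum_k(1+\lambda-\Phi_k(m))^2+\lambda\|m\|$ are exactly the measures with these two properties. For such a measure, equality in (15) forces $h$ to vanish outside the intervals, and $\ell(u)=(\partial-a)h$ to be carried by their endpoints. Thus $h=c_k\mathrm e^{at}$ on the $k$th interval, and $c_k\ne0$ because $\Phi_k=1$. All $2(M-N)$ endpoints are atoms of $m$.

For flat $L$, take any nonzero form $\ell$ on $\mathcal U$, omit $\psi_k$, and let $|\chi_k|$ reach $1$ only at $\alpha_k$. The same argument, with the measures $e\delta_{\alpha_k}$, gives $M-N$ atoms.

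In both cases, add $N$ measurements by test functions that are linearly independent on $\mathcal N_L$. They can be fitted exactly without changing $Lf$, so the conclusion is unaffected. ∎

**Proof of Theorem 3.** The first assertions are Step 1 above. In what follows, parts and rigidity refer to the inner $\ell_1$ norm on $\mathcal X_L$.

**Item 1.** Let $m$ be an extreme point of the outer unit ball. Every $g$ in the span of the parts of $m$ has components $g_j=\theta_jm_j$, with $\theta_j$ bounded. If $\int\theta_j\,d|m_j|=0$ for all $j$, then $\|m_j\pm\varepsilon g_j\|_{\mathcal M}=\|m_j\|_{\mathcal M}$ for small $\varepsilon$, and extremality gives $g=0$.

The span therefore has dimension at most $P$. By Lemma 1 and Theorem 1, $m$ is a combination of at most $P$ measures of the form (4). The knot bounds follow.

**Item 2.** Let $m$ be rigid and of outer norm $1$. Suppose that $m=(g+g')/2$, with $g,g'$ in the outer unit ball. Strict monotonicity forces

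$$\|m_j\|_{\mathcal M}=\tfrac12\big(\|g_j\|_{\mathcal M}+\|g'_j\|_{\mathcal M}\big)\qquad\text{for every }j.$$

Thus $g/2$ and $g'/2$ are parts of $m$, hence multiples of it, and so $g=g'=m$.

Every extreme point of the inner $\ell_1$ ball is therefore a multiple of an extreme point of the outer ball. If the conclusion failed for some $K$, Step 2 above would put all these points in $\Sigma_K$. By Item 2 of Theorem 1, $L$ would then be tame for $\ell_1$, a contradiction. ∎
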